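# An approximation scheme for multi-item lot-sizing with subadditive joint production costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multi-item lot-sizing in which the production cost of each period is a nondecreasing function of the total quantity produced in that period. The number of items is part of the input. The per unit storage and backlogging costs are nonnegative but otherwise arbitrary, and no ranking of the items is assumed. We give a polynomial time approximation scheme for the case in which doubling the output of a period multiplies its cost by at most a fixed constant. This covers all subadditive costs, and in particular unlimited numbers of batches whose sizes and prices vary over time. For time-varying hard capacities with set-up costs, the same algorithm finds in polynomial time a plan that costs no more than the optimum and exceeds each capacity by a factor of at most $1+\varepsilon$, for any fixed $\varepsilon>0$. We do not obtain a scheme that respects hard capacities exactly.

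**Keywords** Multi-item lot-sizing · Joint set-up cost · Approximation scheme · Backlogging · Dynamic programming

## 1 Introduction

We consider a set of items with known demands over $T$ periods that are made on one resource, or shipped by one carrier. The cost incurred in a period depends on the total quantity handled in it and not on the mix. Serving a demand early or late has a cost that depends on the item and on the dates. The aim is to meet all demands at minimum total cost.

Anily, Tzur and Wolsey [2] treat the case of batches of a constant size. They give a tight linear program when the storage costs are nonspeculative and rank the items in the same order in every period. Their experiments suggest that instances without this dominance condition can still be solved nearly to optimality, and they obtain a backlogging result only without capacities and under strong cost conditions. We ask how much tractability survives without dominance, without a constant batch size, and with backlogging. Our two assumptions are:

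(i) *Unimodality*: the unit cost of serving a demand does not decrease as the production date moves away from the due date, in either direction.

(ii) *Bounded growth*: the nondecreasing production costs satisfy $c_t(2y)\le\beta c_t(y)$ for a fixed constant $\beta$.

Under (i) and (ii) we obtain a polynomial time approximation scheme (Corollary 6). Its error is at most $\varepsilon$ times the production cost of an optimal plan, however large the storage and backlogging costs are. Condition (ii) holds with $\beta=2$ for batch costs, concave costs, time-varying unit prices and sums of these. There is no fully polynomial scheme unless $\mathcal P=\mathcal{NP}$ (Observation 3).

Hard capacities violate (ii). For time-varying hard capacities with set-up costs we reach the optimal cost under (i) alone, provided that the capacities may be stretched by a factor $1+\varepsilon$ (Corollary 7). Both results follow from Theorem 5.

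With time-varying capacities, even the single item problem is NP-hard, see Florian et al. [7]. It has a fully polynomial approximation scheme, due to van Hoesel and Wagelmans [12], which Paul and Williamson [10] extend to Monge service costs. For several items, Anily and Tzur [1] give a dynamic program for stationary data that is polynomial when the number of items is fixed. Even et al. [5] give a dynamic program under the dominance condition when the demands are polynomially bounded.

Without dominance, and with the number of items part of the input, the published guarantees known to us are constant factors, and they concern the model without backlogging. Levi et al. [8] prove strong NP-hardness and give a 2-approximation for a constant hard capacity. Li [9] gives a 10-approximation for time-varying hard capacities. He also explains why the natural relaxation has a constant gap when the number of batches is unlimited. For that model our scheme replaces the constant by $1+\varepsilon$. For hard capacities our guarantee is incomparable with those of [8,9], which do not stretch the capacities.

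The difficulty is that, without dominance, the stock carried across a date has no short description. Rounding it to a few age classes loses a little at every date where this is done. In a recursive subdivision of the horizon these losses add up, and compensating for them leads to quasi-polynomial time, as in the scheme of Bansal et al. [4] for unsplittable flow. We avoid the accumulation in two steps. Lemma 3 rounds the stock at all dates simultaneously, so that a constant number of classes suffices at most dates, in a suitable weighted sense. Proposition 4 shows that the remaining stretches can be optimized recursively with a boundary description that does not grow.

Several tools are borrowed. We use a colouring theorem of Asinowski et al. [3], a grouping step in the spirit of Fernandez de la Vega and Lueker [6], a dyadic stopping rule of the kind common in real analysis, and the rising sun argument of Riesz [11]. Interval covering conditions are used for lot-sizing in [2,5,9].

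In Sect. 2 we define the problem and its subproblems. In Sect. 3 we prove the two structural lemmas. Section 4 contains the algorithm and its analysis, and Sect. 5 the consequences for the models above. We close with some remarks and open questions.

## 2 The multi-item problem with a joint production cost

The data are as follows.

- $T$ is the number of periods.
- Demand $j$ has an amount $d_j>0$ and a due date $\tau_j$. It may be split among periods.
- $h_j(t)\in[0,\infty]$ is the cost per unit of serving demand $j$ from period $t$. It is nonincreasing for $t\le\tau_j$ and nondecreasing for $t\ge\tau_j$.
- $\mathcal Q_t$ is an explicitly listed *menu* of nonnegative capacities for period $t$, with $0\in\mathcal Q_t$.
- $c_t:\mathcal Q_t\to\mathbb Q_+$ is a nondecreasing cost.

All finite numbers are rational and encoded in binary. In the usual model there is one demand for each item and period, and $h_j(t)$ is the sum of the storage or backlogging costs between $t$ and $\tau_j$.

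A *capacity vector* $Y$ has $Y_t\in\mathcal Q_t$ for all $t$. Its total cost is $F(Y)=c(Y)+f(Y)$, where $c(Y)=\sum_tc_t(Y_t)$ and

$$f(Y)=\min\Big\{\sum_{j,t}h_j(t)x_{jt}:\ \sum_tx_{jt}=d_j\ \ \forall j,\quad \sum_jx_{jt}\le Y_t\ \ \forall t,\quad x\ge0\Big\}.$$

Pairs of infinite cost may not be used, and infeasible problems have value $\infty$. We write $[l,r]$ for the periods $l,\dots,r$, and $v(I)=\sum_{t\in I}v_t$ for a vector $v$.

We use Hall's theorem in the following form. Suppose that each demand may be served anywhere in a given interval, called its window. Then all demands can be served if every interval $I$ has capacity at least the total amount of the demands whose windows lie in $I$.

### 2.1 Subproblems

A *cut* is the border between two periods $t$ and $t+1$. A *transfer* across it has a *label* $a\in[1,T]$ and a *volume* $v\ge0$. If $a\le t$, it represents $v$ units made in $[a,t]$ for demands due after the cut. If $a>t$, it represents $v$ units made in $[t+1,a]$ for demands due before the cut. An *interface* is a list of transfers, in which labels may repeat.

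A *boundary* of $J=[l,r]$ is a pair $\gamma=(\gamma^-,\gamma^+)$ of interfaces at its left and right cuts. We let $f(J,\gamma,Y)$ be the value of the following transportation problem.

- Each period $t\in J$ is a source of capacity $Y_t$ at position $t$. The demands due in $J$, called its *own demands*, must be served.
- A transfer $(a,v)$ of $\gamma^-$ with $a<l$ is an *outside source* of capacity $v$ at position $a$. Here we allow $v=\infty$.
- A transfer $(a,v)$ of $\gamma^-$ with $a\ge l$ is a *left request*. This is a demand of amount $v$ with due date $l-1$. Its unit cost is zero at the positions in $[l,a]$ and infinite elsewhere.
- The transfers of $\gamma^+$ give outside sources and *right requests* symmetrically.

To *ease* a boundary is to raise capacities of outside sources or lower amounts of requests. Easing never increases $f(J,\gamma,Y)$.

**Observation 1** *For consecutive intervals $J_1,J_2$ and an interface $\gamma_1$ with finite volumes at the cut between them,*
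$$f(J_1\cup J_2,(\gamma_0,\gamma_2),Y)\le f(J_1,(\gamma_0,\gamma_1),Y)+f(J_2,(\gamma_1,\gamma_2),Y).$$

Indeed, let $J_1$ end at $t$, and take a transfer of $\gamma_1$ with label $a\le t$. In the first problem it is served from positions in $[a,t]$. In the second it is used only by own demands and right requests, for which these positions are no dearer than $a$. We assign them there directly. The case $a>t$ is symmetric.

**Observation 2** *Let $J=\{t\}$. If requests are raised and outside sources are lowered by a total of $u$, then $u$ more units of capacity at $t$ prevent any increase in cost.*

This holds because $t$ is a cheapest position for every demand of that subproblem.

### 2.2 An exchange lemma

An *assignment* $X$ distributes every demand over the sources, without regard to capacities. We write $X(s)$ for the load of source $s$. The following is a form of the standard path decomposition.

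**Lemma 1** *Let $X,X'$ be assignments of the same demands, and let $S$ be a set of sources. There are assignments $W,W'$ with $W+W'=X+X'$ such that:*

(a) *on every arc, and in the load of every source, $W$ and $W'$ lie between $X$ and $X'$;*

(b) *$W(s)=X'(s)$ and $W'(s)=X(s)$ for all $s\in S$;*

(c) *$\sum_{s\notin S}(W(s)-X(s))^+\le X(S)$;*

(d) *on any set of arcs with a common demand or a common source, the totals of $W$ and $X$ differ by at most $X(S)+X'(S)$.*

*Proof* Decompose $X'-X$, without cancellation, into simple alternating cycles and paths. Each path leads from a source whose load falls to a source whose load rises. Let $\Pi$ be the sum of the paths with at least one end in $S$, and put $W=X+\Pi$ and $W'=X'-\Pi$. This gives (a) and (b).

A load outside $S$ is raised only by paths that start in $S$, which gives (c). The chosen paths have total value at most $X(S)+X'(S)$. At any node, each of them increases at most one arc and decreases at most one. This gives (d). □

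## 3 Spare capacity and the rounding of stock

Fix an integer $\kappa\ge1$ and capacity vectors $Q,Q^+$ with $Q^+\ge(1+1/\kappa)Q$. The vectors are used only in the analysis. Put
$$k=3\kappa-2,\qquad K=9\kappa k.$$

A *lot* is a period with $Q_t>0$. Rank the lots by decreasing $Q_t$, breaking ties by index. For an interval $I$, let $\mathrm{top}(I)$ consist of its $k$ highest ranked lots, or of all its lots if there are fewer. If $C\subseteq I$, then $\mathrm{top}(I)\cap C\subseteq\mathrm{top}(C)$.

We need the following result [3, Corollary 4.1 of the arXiv version]. *Every finite set of points in the plane with distinct coordinates can be coloured with $\kappa$ colours so that each region $\{(x,y):a\le x\le b,\ y\le e\}$ containing at least $3\kappa-2$ of the points contains all colours.*

**Lemma 2** *There are a capacity vector $P$ and a vector $z$ with $0\le z\le Q$ such that*
$$P\ge Q+9z,\qquad c(P)\le c(Q)+\big(c(Q^+)-c(Q)\big)/\kappa, \tag{1}$$
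$$Q(I\setminus\mathrm{top}(I))\le Kz(I)\quad\text{for every interval } I. \tag{2}$$

*Proof* Colour the points $(t,\text{rank of }t)$, one for each lot. Let $Z$ be a colour class that minimizes $\sum_{t\in Z}(c_t(Q_t^+)-c_t(Q_t))$. Put $P_t=Q_t^+$ and $z_t=Q_t/(9\kappa)$ on $Z$, and $P_t=Q_t$ and $z_t=0$ elsewhere. Then (1) holds.

Let $y_1\ge y_2\ge\cdots$ be the lot sizes in $I$. Split the $ik$ highest ranked lots of $I$ into $i$ groups of $k$ that are consecutive in time. Each group is the content of a region as above, so it meets $Z$. Hence the $i$-th largest lot of $Z\cap I$ has size at least $y_{ik}$, whenever $y_{ik}$ exists. Since $y_{ik+1}+\dots+y_{(i+1)k}\le ky_{ik}$, summing over $i\ge1$ gives $Q(I\setminus\mathrm{top}(I))\le kQ(Z\cap I)=Kz(I)$. □

A *parcel* $u$ is a positive volume of one demand served from one source. Let $\tau_u$ be its due date and $s_u$ the position of its source. Its *span* is the interval from $\tau_u$ to $s_u$, with both ends included.

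We give each parcel a label $a_u$ in its span. Its *window* is then the interval from $\tau_u$ to $a_u$. Serving the parcel anywhere in its window costs no more than serving it at $s_u$. The next lemma chooses labels so that little spare capacity is needed, and few labels are seen at an average date.

**Lemma 3** *Let $J=[l,r]$ and $L=z(J)$. Consider finitely many parcels with spans in $J$, of total volume at most $KL$, that load each period $t$ by at most $Q_t$. They can be labelled so that:*

(a) *for each interval $I\subseteq J$, the parcels with window in $I$ and source outside $I$ have total volume at most $z(I)$;*

(b) *if $n(t)$ is the number of distinct labels other than $t$ among the parcels whose windows contain $t$, then*
$$\sum_{t\in J}z_tn(t)\le\Gamma L,\qquad\text{where }\ \Gamma=96K(2k+2+48K).$$

*Proof* We treat the parcels with $s_u\le\tau_u$ and prove half of each bound. The other parcels are symmetric.

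Put $\delta=1/24$ and $\xi(t)=z([l,t])$, with $\xi(l-1)=0$. Let $\ell_u=z([s_u,\tau_u])$. If $\ell_u=0$, set $a_u=s_u$. Such parcels contribute to neither bound. For every other parcel, let $\rho_u$ be the power of two with $\ell_u<\rho_u\le2\ell_u$.

*Markers.* For a power of two $\rho$, call $t$ a *$\rho$-marker* if the real interval $(Q([l,t-1]),Q([l,t])]$ contains a multiple of $\delta\rho$. Every $2\rho$-marker is a $\rho$-marker. An interval $I$ without a $\rho$-marker has $Q(I)<\delta\rho$. Since $Q([s_u,\tau_u])\ge\ell_u>\delta\rho_u$, the span of $u$ contains a $\rho_u$-marker. Let $b_u$ be the first one.

*The stopping rule.* Process the real dyadic intervals $w=(i2^e,(i+1)2^e]$ in order of decreasing length $|w|$, starting from length $\max_u\rho_u$. Parcel $u$ *waits* at $w$ if $\xi(\tau_u)\in w$, $|w|\le\rho_u$, and $u$ is not attached to a longer interval. If the volume waiting at $w$ exceeds $\delta|w|$, attach all the waiting parcels to $w$ and call $w$ *active*. Every parcel is eventually attached, and
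$$\sum_{w\text{ active}}|w|\le KL/\delta. \tag{3}$$

For active $w$, let $e_w$ be the last $t\in J$ with $\xi(t-1)\le\inf w-|w|$, or $e_w=l$ if there is none. If $u$ is attached to $w$, then $e_w\le\tau_u$. We set
$$a_u=\max\{b_u,e_w\}.$$

*Proof of* (a). Let $I=[a,b]$ and $m=z(I)$. We must bound the volume of the parcels with $s_u<a\le a_u$ and $\tau_u\le b$.

Suppose first that $b_u\ge a$. Then $[s_u,a-1]$ has no $\rho_u$-marker, so $Q([s_u,a-1])<2\delta\ell_u$. As $z\le Q$, we get $\ell_u<m+2\delta\ell_u$, so $\ell_u<2m$ and $Q([s_u,a-1])<4\delta m$. Applying this to the parcel with the earliest source shows that all these parcels together have volume at most $4\delta m$.

Now suppose that $b_u<a\le e_w$, where $u$ is attached to $w$. Then $e_w>l$, so $\xi(a-1)\le\inf w-|w|$. Thus $\mu=\xi(\tau_u)-\xi(a-1)$ satisfies $|w|<\mu\le\min\{m,\ell_u\}$. Let $w'$ be the dyadic interval containing $\xi(\tau_u)$ with $\mu<|w'|\le2\mu$. Then $|w|<|w'|\le\rho_u$. So $u$ waited at $w'$ without being attached, and the volume waiting there was at most $\delta|w'|$.

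We have $|w'|\le2m$, and $w'$ meets $(\xi(a-1),\xi(a-1)+|w'|)$. There are therefore at most two candidates for $w'$ of each length. Summing over the lengths bounds the volume by $8\delta m$. The two cases together give $12\delta m=m/2$.

*Proof of* (b). For active $w$, let $I_w=\{t\in J:t>e_w,\ \xi(t)\le\sup w\}$. Then $z(I_w)\le2|w|$. A parcel attached to $w$ contributes to $n(t)$ only for $t\in I_w$. Its label is either $e_w$ or a $|w|$-marker in $I_w$.

Removing $\mathrm{top}(I_w)$ from $I_w$ leaves at most $k+1$ intervals, whose total capacity is at most $2K|w|$ by (2). So $I_w$ contains at most $k+(k+1)+2K/\delta$ such markers. The parcels attached to $w$ therefore contribute at most $2|w|(2k+2+48K)$ to $\sum_tz_tn(t)$. By (3), the total is at most $\Gamma L/2$. □

## 4 The dynamic program

We use the constants
$$\eta=\frac1{4K+8},\quad \sigma=\frac{\eta^2}{3k(2k+1)},\quad \theta=\sigma^{k+1},\quad D=\frac{2\Gamma}{\theta},\quad p=D+k+5,$$
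which depend only on $\kappa$, and the integers
$$M=48pT^2/\theta,\qquad N=(2K+k+10)M.$$
We may assume that some menu has a positive entry. Let $y_{\min}$ and $y_{\max}$ be the smallest and largest positive menu entries. A *unit* is a power of two between $y_{\min}/(9\kappa M)$ and $Ty_{\max}$. There are polynomially many units.

An *admissible* boundary comes with a unit $\Delta^\pm$ for each side. Each side has at most $p$ transfers, and its finite volumes are at most $N\Delta^\pm$. It is a *grid boundary* if these volumes are multiples of $\Delta^\pm$. We write $\gamma^{(n)}$ for $\gamma$ with every transfer eased by $n\Delta^\pm$, where requests stop at zero.

### 4.1 The algorithm

For each interval $J$, in order of increasing length $|J|$, we compute a list $\mathcal Y(J)$ of capacity vectors on $J$. It contains all vectors with at most $k$ nonzero entries. If $|J|\ge2$, we add at most one further vector for each choice of

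- a grid boundary $\gamma$,
- a set $B\subseteq J$ of at most $k$ periods, with values $\bar Q_t\in\mathcal Q_t$ for $t\in B$, and
- a unit $\Delta$.

The vector is found as follows. A choice is skipped if one of the problems below is infeasible.

1. *Reference flow.* Take the subproblem on $J$ with boundary $\gamma$, capacities $\bar Q_t$ on $B$ and zero elsewhere. Add a dummy source of capacity $V=(K+2)M\Delta$, which has no position and serves every demand at zero cost. Compute a basic optimal solution $X^0$.

2. *Reference volumes.* At each cut inside $J$, record the number zero. For each request, record the amount that it draws in $X^0$ from the other side of the cut. For each outside source and each period of $B$, record the amount that it sends in $X^0$ to own demands due on the other side of the cut.

3. *Nodes.* At each cut inside $J$, create a node for every interface of at most $3p$ transfers whose volumes have the form $b+i\Delta\ge0$. Here $b$ is a reference volume of that cut and $i$ is an integer with $|i|\le N$. At the two end cuts of $J$, the only nodes are the two sides of $\gamma^{(|J|-1)}$.

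4. *Shortest path.* Join nodes $\gamma'$ and $\gamma''$ at the left and right cuts of an interval $C\subsetneq J$ by an arc of length
$$\min\{c(Y)+f(C,(\gamma',\gamma''),Y):\ Y\in\mathcal Y(C),\ Y_t\ge\bar Q_t\ \text{for }t\in B\cap C\}.$$
Find a shortest path from the left end of $J$ to the right end. Add the concatenation of the minimizers on its arcs to $\mathcal Y(J)$.

For fixed $\kappa$, the numbers of choices and of nodes are polynomial in the input length. The size of $\mathcal Y(J)$ is bounded independently of the sizes of earlier lists. The algorithm therefore runs in polynomial time. By Observation 1, the vector $Y$ found in step 4 satisfies
$$c(Y)+f(J,\gamma^{(|J|-1)},Y)\le\text{length of the shortest path}. \tag{4}$$

### 4.2 The analysis

For the induction we compare the lists with a benchmark that has a little more capacity than $Q$. The *relaxed problem* on $J=[l,r]$ has capacities $Q$ and two more sources at each $t\in J$, each of capacity $z_t$.

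- The *left credit* at $t$ may serve a demand with due date at least $t$, at that demand's cost for position $l$. It may also serve a left request, at its cost for position $t$.
- The *right credit* at $t$ is defined symmetrically.

Let $\tilde f(J,\gamma)$ be the value of the relaxed problem, and let $P_J$ be the restriction of $P$ to $J$.

**Proposition 4** *Let $\gamma$ be an admissible boundary of $J$ with $\tilde f(J,\gamma)<\infty$. Then some $Y\in\mathcal Y(J)$ satisfies $Y_t\ge Q_t$ on $\mathrm{top}(J)$ and*
$$c(Y)+f(J,\gamma^{(|J|)},Y)\le c(P_J)+\tilde f(J,\gamma).$$

*Proof* We use induction on $|J|$. If $J=\{t\}$, take $Y_t=P_t\ge Q_t+2z_t$. If $z(J)=0$, then $J$ has at most $k$ lots by (2), and we take $Y=Q$ on $J$.

So let $|J|\ge2$ and $L=z(J)>0$. Easing each transfer by less than one unit turns $\gamma$ into a grid boundary and does not increase $\tilde f$. It therefore suffices to treat a grid boundary and to prove the inequality with $\gamma^{(|J|-1)}$.

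Consider the run of the algorithm with this boundary, with $B=\mathrm{top}(J)$ and $\bar Q=Q$ on $B$, and with the unit $\Delta$ for which $M\Delta/2\le L<M\Delta$. By (4), it is enough to construct a path of length at most $c(P_J)+\tilde f(J,\gamma)$. We do so in six steps.

**Step 1: an optimal flow near the reference.** Apply Lemma 1 to $X^0$ and an optimal solution of the relaxed problem. Let $S$ consist of the dummy source, the lots outside $B$ and the credits. By (2), each of the two flows loads $S$ by at most $V$. The same bound shows that $X^0$ exists.

The resulting assignment $W$ is feasible for the relaxed problem, and $W'$ is feasible for the reference problem. Since $W'$ costs at least as much as $X^0$, the assignment $W$ is optimal for the relaxed problem. Call it $X$. On any set of arcs with a common end, its total differs from that of $X^0$ by at most $2V$.

**Step 2: tags and labels.** Regard the positive entries of $X$ as parcels, which may be split later. Each parcel receives a *tag* and a label.

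| Parcel | Tag | Label |
|---|---|---|
| its demand is a request of $\gamma$ | that transfer (*outer* tag) | that of the transfer |
| own demand, outside source | that transfer (*outer* tag) | that of the transfer |
| own demand, lot $o\in B$ | the lot $o$ | $o$ |
| own demand, left or right credit | *plain* | $l$ or $r$, respectively |
| own demand, lot outside $B$ | *plain* | given by Lemma 3 |

Lemma 3 applies to the last row by (2). Plain parcels with the same label share a tag, and all plain parcels together have volume at most $(K+2)L$.

We *charge* a parcel of an own demand $j$ with label $a$ at the rate $h_j(a)$. Requests are charged nothing. The total charge is at most $\tilde f(J,\gamma)$.

**Step 3: anchors and gaps.** Call the $z$-weight of a parcel's span its *length*. For $o\in B$, let $\lambda_o$ be the largest $\lambda$ such that the parcels with tag $o$ and length at least $\lambda$ have volume at least $L$. Put $\lambda_o=0$ if there is no such $\lambda$.

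Since $|B|\le k$, there is an $i\in\{0,\dots,k\}$ such that no $\lambda_o$ lies strictly between $\sigma^{i+1}L$ and $\sigma^iL$. Call $o$ *deep* if $\lambda_o\ge\sigma^iL$, and *shallow* otherwise. Let $E$ be the set of periods $t\in J$ for which at least one of the following holds:

- $n(t)>D$, with $n(t)$ as in Lemma 3;
- $z_t<\theta L/(2T)$;
- the interval from $t$ to some shallow lot has $z$-weight at most $\sigma^{i+1}L$.

The three sets have $z$-weight at most $\theta L/2$, $\theta L/2$ and $2k\sigma^{i+1}L$. Hence $z(E)\le(2k+1)\sigma^{i+1}L$.

Let $g-1$ be the last maximizer of $z(E\cap[l,t])-\eta z([l,t])$ over $t=l-1,\dots,r$. Then
$$z([l,g-1])\le z(E)/\eta,\qquad z(E\cap[g,t])<\eta z([g,t])\quad\text{for }g\le t\le r. \tag{5}$$
Define $g'$ symmetrically from the right. As $2z(E)/\eta<L$, we have $g\le g'$. Taking $t=g$ in (5) shows that $g\notin E$, and likewise $g'\notin E$.

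The periods of $G=[g,g']\setminus E$ are the *anchors*. The maximal intervals of $U=J\setminus G$ are the *gaps*. The gaps and the single anchors partition $J$ into *cells*, all of them proper subintervals. A cut between two cells is an *inner cut*, and it has an anchor on at least one side. We have
$$z(U)\le3z(E)/\eta\le\eta\sigma^iL/k. \tag{6}$$

Moreover $z(U\cap[g,t])\le2\eta z([g,t])$ for $g\le t\le r$. For $t\le g'$ this follows from (5). For $t>g'$ it follows from (6) and $z([g,t])\ge z(G)\ge L/2$. Consequently, for $g\le t\le r$,
$$z([g,t])\le2z(G\cap[g,t]),\qquad (K+2)\,z(U\cap[g,t])\le z(G\cap[g,t]). \tag{7}$$
The symmetric inequalities hold for the intervals $[t,g']$ with $l\le t\le g'$.

**Step 4: moving parcels.** We make three kinds of moves. After each of them, every parcel is still served at a position between its due date and its label.

(a) Move the parcels on the left credit at each $t\ge g$ to anchors in $[g,t]$. By (7) and Hall's theorem, capacity $2z_s$ at each anchor $s$ is enough. Treat the right credits at $t\le g'$ symmetrically. The only credits still in use are left credits in the gap containing $l$ and right credits in the gap containing $r$, if these gaps exist.

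(b) For each deep lot $o$, select volume $\sigma^iL/(2k)$ from the parcels with tag $o$ and length at least $\sigma^iL$. By (6), the anchors in the span of such a parcel have $z$-weight at least $\sigma^iL/2$. Spread the parcel over these anchors in proportion to $z$. Over all deep lots, anchor $s$ receives at most $z_s$. Each deep lot now has unused capacity at least
$$\sigma^iL/(2k)\ge(K+2)z(U). \tag{8}$$

(c) Consider the parcels labelled by Lemma 3 whose due date and source lie in different cells. The span of each contains an anchor. If the window does not, move the label outward to the first anchor. The label stays in the span, so the total charge is still at most $\tilde f(J,\gamma)$.

Remove these parcels from their lots. By Lemma 3(a) and Hall's theorem, they can be served within their windows, using the capacity that they vacated and an extra $z_t$ at each $t\in J$.

In a gap $C$, this extra capacity can be booked on the credits of the relaxed problem on $C$. A parcel that is due outside $C$ enters $C$ as a request from one side, and we use the credit of that side. A parcel that is due in $C$ has its label beyond one end of $C$. We use the credit of that side, which costs no more than the charge. In both cases the side is an inner cut, so its credits were vacated in (a).

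Now define an interface at each inner cut. It has one transfer for each tag, whose volume is that of the parcels with this tag that cross the cut. A plain parcel that crosses a cut next to the anchor $s$ has $s$ in its window. Its label is $s$, $l$, $r$ or one of the at most $D$ labels counted by $n(s)$. So at most $D+3$ plain tags occur at each inner cut.

Cutting the parcels at the inner cuts gives a flow in each cell. A parcel costs at most its charge in the cell of its due date, and nothing in the other cells. In a gap the flow is feasible for the relaxed problem. At an anchor $s$ it needs capacity at most $Q_s+6z_s$. The total cost of these flows is at most $\tilde f(J,\gamma)$.

**Step 5: replacing the lots of a gap.** Fix a gap $C$. Set aside the parcels that pass over $C$, that is, those that cross both of its cuts. Let $X_C$ be the remaining flow in $C$. Let $\gamma_C$ be the boundary of $C$ with the volumes of the passing parcels subtracted.

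We form a simpler boundary $\hat\gamma$ by changing each side of $C$ that is an inner cut.

- Delete the transfers with outer tags or with tags of deep lots. We call these transfers *released*.
- Add an infinite source at $g$ if the side is the left one, and at $g'$ if it is the right one.
- Add an infinite source at each deep lot lying beyond that side.

Such a side now has at most $p$ transfers. Its finite volumes are at most $(K+2)L$. For plain tags this was noted in Step 2. For a shallow lot, the parcels of length at most $\sigma^{i+1}L$ have their spans in $E$ and cross no inner cut, and the others have volume less than $L$. We give this side the unit $\Delta$.

A side that is an end cut of $J$ keeps its unit, and has only lost volume. Thus $\hat\gamma$ is admissible.

A released outside source is used in $X_C$ only by own demands. An outer tag on the left side of $C$ belongs to $\gamma^-$, and one on the right side belongs to $\gamma^+$. So the flow from a released source can be redirected to an added infinite source at no greater cost. Doing this and discarding the released requests shows that $\tilde f(C,\hat\gamma)<\infty$.

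By induction there are $Y^C\in\mathcal Y(C)$ with $Y^C\ge Q$ on $\mathrm{top}(C)$, and a flow $X'$ for $(C,\hat\gamma^{(|C|)},Y^C)$, such that
$$c(Y^C)+\mathrm{cost}(X')\le c(P_C)+\tilde f(C,\hat\gamma). \tag{9}$$

The flow $X'$ may draw heavily on the infinite sources. We correct this with Lemma 1. View $X_C$ and $X'$ as assignments of the own demands of $C$ and the requests of $\gamma_C$, with the following conventions.

- In $X'$, each released request is served at zero cost by a dummy source of its own.
- At $t\in\mathrm{top}(C)$, the first $Q_t$ units of capacity form a source common to both flows. The unreleased outside sources of $\gamma_C$ are also common.
- All other capacity of $Y^C$ is regarded as *new* sources, not used by $X_C$. So is the capacity that easing adds to an outside source. The amount that easing removes from a request is served at zero cost by a new source reserved for that request.

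Let $S$ consist of the new sources, the credits, and the lots of $Q$ in $C\setminus\mathrm{top}(C)$. By (2), $X_C(S)\le(K+2)z(C)$. Let $W,W'$ be the assignments given by Lemma 1 for $X_C$ and $X'$.

The assignment $W'$ uses no new source. It respects the capacities of the lots, the credits and the common sources. It uses released sources only on arcs of $X_C$. After redirecting and discarding as above, it is feasible for the relaxed problem with boundary $\hat\gamma$. Hence $\mathrm{cost}(W')\ge\tilde f(C,\hat\gamma)$. Since $W+W'=X_C+X'$, inequality (9) gives
$$c(Y^C)+\mathrm{cost}(W)\le c(P_C)+\mathrm{cost}(X_C). \tag{10}$$

The assignment $W$ uses no credit and respects the capacities $Y^C$. It respects the boundary $\gamma_C$ with the unreleased transfers eased by $|C|$ units, except that it may use the added infinite sources and the dummy sources. Define the *excess* of $C$ as the load of $W$ on these sources, plus the increases in load, relative to $X_C$, of the common sources in $\mathrm{top}(C)$. By Lemma 1(c),
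$$\text{the excess of }C\text{ is at most }(K+2)z(C). \tag{11}$$

**Step 6: assembling the path.** In every gap, replace $X_C$ by $W$ and restore the passing parcels at zero cost. We serve the excess as follows, at no further cost.

*Deep lots.* The load on an added infinite source at a deep lot $o$ is supplied from $o$, by raising the transfers with tag $o$ at the cuts in between. In the gap containing $o$, if there is one, the dummy load of a request with tag $o$ is also served at $o$. By (11), these amounts and any increase in the load of the common source at $o$ add up to at most $(K+2)z(U)$. By (8), they fit.

*The left side.* Let $C$ be a gap to the right of $g$. Its load on the added source at $g$, and the dummy load of its released requests from $\gamma^-$, are served by anchors between $g$ and $C$. The first raises the plain transfers with label $g$ at the cuts in between. The second lowers the transfers with the corresponding outer tags. By (7), (11) and Hall's theorem, this can be done for all gaps at once with capacity $z_s$ at each anchor $s$.

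*The right side* is symmetric and uses another $z_s$. So far, anchor $s$ needs capacity at most $Q_s+8z_s$.

Each inner cut now carries at most $D+5$ plain transfers, $k$ transfers tagged by lots and $2p$ outer transfers. This is at most $3p$ in all. We adjust their volumes twice, in each case at the expense of an adjacent anchor.

First, we apply the easing that Step 5 requires for the adjacent gap. It changes each volume by at most $T\Delta$. Every volume is now within $(N-1)\Delta$ of a reference volume. A plain volume is at most $(K+3)L+T\Delta$. Any other volume differs from the reference volume of its tag by at most $2V+4L+T\Delta$. Here $2V$ comes from Step 1, $2L$ from the parcels on credits, and at most $L$ each from Step 4(b) and from the excess.

Second, we round each volume by at most $\Delta$ to a value allowed in step 3 of the algorithm. We round in the direction that eases the adjacent gap. Between two anchors we ease the left one. By Observation 2, the two adjustments together cost anchor $s$ an additional capacity of at most
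$$2\cdot3p\,(T+1)\Delta\le\theta L/(2T)\le z_s.$$
Hence the capacity $P_s\ge Q_s+9z_s$ suffices, and it belongs to $\mathcal Y(\{s\})$.

Finally, a gap $C$ at an end of $J$ needs that side of $\gamma$ to be eased by $|C|\le|J|-1$ units. The end nodes of the graph provide this.

We have thus obtained a path whose arcs are the cells. It uses $P_s$ at each anchor and $Y^C$ on each gap. These vectors are at least $Q$ on $B$, because $B\cap C\subseteq\mathrm{top}(C)$. By (10) and Step 4, the length of the path is at most $c(P_J)+\tilde f(J,\gamma)$. □

We can now state the main result.

**Theorem 5** *For every fixed integer $\kappa\ge1$ there is a polynomial time algorithm for the problem of Sect. 2, with unimodal service costs and explicit menus, that returns a capacity vector $Y$ such that*
$$F(Y)\le F(Q)+\frac{c(Q^+)-c(Q)}{\kappa}$$
*for all capacity vectors $Q,Q^+$ with $Q^+\ge(1+1/\kappa)Q$.*

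*Proof* Return a vector of $\mathcal Y([1,T])$ that minimizes $F$. The list does not depend on $Q$ or $Q^+$. If $f(Q)<\infty$, apply Proposition 4 to $[1,T]$ with the empty boundary, on which easing has no effect. Since the relaxed value is at most $f(Q)$, we get $F(Y)\le c(P)+f(Q)$. Now use (1). □

## 5 Subadditive costs and hard capacities

Suppose that demands and production quantities are integers. Let each $c_t:\mathbb Z_+\to\mathbb Z_+$ be nondecreasing and computable in polynomial time, with $c_t(0)=0$. The service costs $h_j$ are unimodal, as before.

**Corollary 6** *Fix $\beta\ge1$ and $\varepsilon>0$, and suppose that $c_t(2y)\le\beta c_t(y)$ for all $t$ and $y$. If an optimal plan has production cost $c^*$ and service cost $h^*$, then a feasible plan of cost at most $(1+\varepsilon)c^*+h^*$ can be found in polynomial time.*

*Proof* Let $d=\sum_jd_j$. Let $A_t$ contain $0$ and, for each budget $0,1,(1+1/\kappa),(1+1/\kappa)^2,\dots$, the largest $y\le d$ whose cost is within that budget. This set has polynomial size and is found by binary search. Take $\mathcal Q_t=A_t\cup2A_t$.

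Round the optimal production quantities up to a vector $Q$ with $Q_t\in A_t$. Then $c(Q)\le(1+1/\kappa)c^*$ and $f(Q)\le h^*$. Theorem 5 with $Q^+=2Q$ gives
$$F(Y)\le\big(1+\tfrac1\kappa\big)\big(1+\tfrac{\beta-1}\kappa\big)c^*+h^*.$$
An integral optimal flow for $Y$ is a plan of cost at most $F(Y)$. It remains to take $\kappa$ large enough. □

Subadditive costs have $\beta=2$. An example is $c_t(y)=q_t\lceil y/C_t\rceil+p_ty$, with arbitrary batch sizes $C_t$, batch costs $q_t$ and unit prices $p_t\ge0$. Several batch types in one period are handled by splitting it into consecutive periods with equal service costs.

The problem of Corollary 6 is strongly NP-hard. Levi et al. [8] prove this for a constant hard capacity. For completeness we give a short argument for unlimited batches.

**Observation 3** *Unless $\mathcal P=\mathcal{NP}$, the problem of Corollary 6 with $\beta=2$ has no fully polynomial approximation scheme.*

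Let $S_1,\dots,S_T$ be triples on $n$ elements. Make each element $j$ a unit demand due at $T$. Let $h_j(t)=2(T-t)$ if $j\in S_t$, and $h_j(t)=2(T-t)+1$ otherwise. Put $c_t(y)=6t\lceil y/3\rceil$. Every plan costs at least $2Tn$. Equality holds exactly when all batches are full and each period serves only its own triple, which means that the triples used form an exact cover. All costs are polynomially bounded integers, so a fully polynomial scheme would decide whether an exact cover exists.

We turn to hard capacities. In period $t$, at most $v_t$ batches of size $C_t$ may be produced, at cost $q_t$ each. The bounds $v_t$ are given in unary, and quantities may be fractional. Let $\mathrm{OPT}$ be the optimal value of a feasible instance with unimodal service costs.

**Corollary 7** *Fix $\varepsilon>0$, and allow batches to be stretched to size $(1+\varepsilon)C_t$. In polynomial time one can find:*

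(a) *a plan with at most $v_t$ batches in each period $t$ and cost at most $\mathrm{OPT}$;*

(b) *if $v_t=1$ for all $t$, a plan with at most one batch per period and cost at most $(1+\varepsilon)\mathrm{OPT}$, in which the batches that are actually stretched have total set-up cost at most $\varepsilon\,\mathrm{OPT}$.*

*Proof* (a) Let $\kappa=\lceil1/\varepsilon\rceil$ and $C_t^+=(1+1/\kappa)C_t$. Use the menus $\{iC_t,\,iC_t^+:0\le i\le v_t\}$ with $c_t(y)=q_t\lceil y/C_t^+\rceil$. If an optimal plan uses $i_t$ batches in period $t$, put $Q_t=i_tC_t$ and $Q_t^+=i_tC_t^+$. Theorem 5 gives $F(Y)\le f(Q)+c(Q^+)=\mathrm{OPT}$.

(b) Let $m=\lceil2/\varepsilon\rceil$ and $\kappa=m^2$. Use the menu $\{0,C_t,(1+1/\kappa)C_t\}$ with costs $0$, $q_t$ and $(1+m)q_t$. Theorem 5 gives $F(Y)\le(1+1/m)\mathrm{OPT}$. The surcharges $mq_t$ of the stretched batches are part of $F(Y)$, so they sum to at most $2\,\mathrm{OPT}$. Both claims follow. □

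## 6 Further remarks and observations

Lost sales can be included in all the results. If a unit of demand $j$ may be dropped at a penalty $\pi_j$, replace $h_j(t)$ by $\min\{h_j(t),\pi_j\}$. Then add an initial period with ample free capacity and service cost $\pi_j$. Unimodality is preserved, and units served at cost $\pi_j$ are read as lost.

The proofs use only the linear order of the periods. They therefore also apply to facility location on a line with splittable demands and client-specific unimodal connection costs.

The degree of the polynomial in Theorem 5 is $\kappa^{O(\kappa)}$. The result is thus a statement about complexity, and we make no computational claims. It would be useful to know whether the size of the exponent is necessary, and whether a compact linear program gives the same guarantee, as one does exactly under the conditions of [2].

The main question left open is whether time-varying hard capacities admit a polynomial time approximation scheme without any stretching. Lemma 2 obtains its spare capacity by enlarging lots of the benchmark plan. With rigid capacities it would have to come from periods that this plan leaves idle, and these need not be spread as evenly as (2) requires.
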